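\documentclass[envcountsame,runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{url}

\newcommand{\past}{\mathit{past}}
\newcommand{\base}{\mathit{base}}
\newcommand{\inc}{\mathit{in}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\Lone}{\mathit{Lone}}
\newcommand{\Adv}{\mathit{Adv}}
\newcommand{\All}{\mathit{All}}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{Making Deviations Costly for a Mining Majority at Fixed Difficulty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Making Deviations Costly for a Mining Majority}
\institute{}

\maketitle

\begin{abstract}
Sliwinski and Wattenhofer gave a proof-of-work reward scheme under which a deviating minority loses both in amount and in share of rewards. We remove the minority assumption for the amount. In our scheme, except with negligible probability, a coalition of \emph{any} size earns strictly less by every deviation that changes the block DAG. A coalition bounded away from one half also loses share, after a short initial period. We count block rewards only, and assume fixed difficulty, constant mining powers, a bounded number of rounds, and a bounded-delay network in which honest players do not need the coalition as a relay.

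The price is that rewards are topped up as the DAG grows, by a total factor that can be set arbitrarily close to one. For schemes that see only the DAG and satisfy a weak form of finality, we show that such growth is necessary, and that our growth exponent is optimal up to a constant factor for the loss that it imposes.
\end{abstract}

\section{Introduction}\label{sec:intro}

Bitcoin \cite{nakamoto} pays its miners so that they will want to follow the protocol. Since the discovery of selfish mining \cite{eyal} it has been known that its payments do not achieve this.

Sliwinski and Wattenhofer \cite{sw} proposed a remedy: arrange the blocks in a directed acyclic graph (DAG), and charge both sides of every fork. Their main theorem states that a deviating adversary reduces its rewards and its proportion of all rewards, except with negligible probability. The adversary has to be a minority. The same restriction appears in Colordag \cite{colordag} and in the recent equilibrium for Bitcoin mining \cite{inertial}.

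The restriction looks inevitable, since a majority is able to rewrite the ledger. Whether it is \emph{paid} for doing so, however, is up to the designer. Nakamoto hoped that even a majority would earn more by keeping to the rules. For Bitcoin and Fruitchains \cite{fruit} it is known that a majority cannot increase its amount of rewards by much \cite{evp}, but an attack may cost it nothing \cite{gans}. We ask for a scheme in which it loses.

\subsection{Blockchain Game}

Two blocks \emph{conflict} if neither can be reached from the other by references. A miner creates conflicts by withholding its own blocks or by ignoring those of others, which is why conflicts are penalized in \cite{sw}. Blocks that appear very late are declared \emph{stale} and disregarded, so that old rewards can become final.

Network delays cause conflicts too, and these are penalized like any other. A majority can avoid them by making everybody else's blocks stale. Thus the penalty that disciplines a minority rewards a majority for censorship.

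\subsection{Our Contribution}

We keep the penalty of \cite{sw}, change the rule for staleness, and multiply all rewards by $n^\sigma$. Here $n$ is the number of non-stale blocks and $0<\sigma\le 1/3$ is a parameter. The model, given in Section~\ref{sec:model}, has fixed difficulty, constant mining powers and a known bound on the number of rounds. Delays are bounded, and the adversary cannot influence those between honest players. Except with negligible probability, the following holds at all times and for all deviations that change the DAG, even if the adversary knows the future (Theorem~\ref{thm:main} and Corollary~\ref{cor:hurt}).

\begin{itemize}
\item An adversary with any fraction of the mining power strictly reduces its rewards. Every honest block it makes stale costs it at least a $\sigma/7$ fraction of a full block reward.
\item An adversary with at most a $1/2-\delta$ fraction, for any fixed $\delta>0$, also strictly reduces its share, once an initial period has passed.
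\item The other players lose at most $10/\sigma$ times what the adversary loses. If the adversary has at most a $1/2-\delta$ fraction, they lose no more than it does.
\end{itemize}

The first item is the main improvement. The second is the kind of guarantee given by \cite{sw,colordag}, and shows that it need not be sacrificed. In contrast to \cite{sw}, the number of blocks per round may be any constant in expectation.

We give up one thing. In \cite{sw,colordag} the reward of a block eventually stops changing. Here it continues to grow, although settled amounts are not taken back. The designer can make the total growth arbitrarily small, with proportionally smaller penalties. Theorem~\ref{thm:growth} shows that some growth is needed: if a scheme sees only the DAG, protects rewards from a minority's private chain, and charges a majority a $\theta$ fraction of a block reward per ignored block, then its average reward must grow with exponent at least $\theta/3$.

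\subsection{Intuitive Overview}

Section~\ref{sec:model} describes the model. Its main point is that, for fixed mining luck, a deviation can only delete blocks and reachability relations from the DAG that the protocol would have built.

Section~\ref{sec:dag} describes the protocol and its main chain.

Section~\ref{sec:rewards} constructs the reward scheme. The only deviation that could pay is to make honest blocks stale. A small adversary is unable to do this. A large adversary is able to, but it owns a constant fraction of all blocks, and each of them loses value when $n$ decreases. Every adversary is small or large.

Section~\ref{sec:limits} proves the limits, and Section~\ref{sec:related} discusses earlier work. The proofs use no outside results other than Chernoff bounds.

\section{Model and Preliminaries}\label{sec:model}

\subsection{Rounds and Players}

The system runs for at most $T$ rounds, where $T$ is known to the designer, as in \cite{colordag}. A round is at least as long as the network delay. \emph{Honest} players follow the protocol. The remaining players form one coalition, the \emph{adversary}. Only block rewards count: we do not model fees, mining costs, or gains made outside the system.

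\subsection{Blocks and the DAG}

A block contains a proof of work and references to earlier blocks. We write $B<B'$ if $B\neq B'$ and $B$ is reachable from $B'$ by references, and $\past(B')=\{B: B\le B'\}$. Two blocks \emph{conflict} if they are incomparable. The \emph{genesis} block lies below all others. We treat it as an honest block of round $0$, but never count or reward it.

\subsection{Mining}

The difficulty is fixed. The numbers of blocks found in a round by the honest players and by the adversary are independent Poisson variables with means $\alpha$ and $\beta$, independently over rounds. The designer knows $f=\alpha+\beta$, which is an arbitrary positive constant, but does not know $\beta\in[0,f]$.

Fix $0<\delta\le 1/4$. The adversary is \emph{small} if $\beta\le(1/2-\delta)f$, and \emph{large} otherwise. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ depend only on $f$ and $\delta$. The security parameter is $\kappa\ge1$.

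Each block is, depending on its hash, an \emph{anchor} with probability
\[ q=\min\{1,\ \delta/(3f)\}, \]
independently of everything else. The genesis block is an anchor.

\subsection{Action Space}

To compare strategies under the same luck, we fix the result of every hash query in advance and identify a block with the successful query that produced it. The \emph{schedule} lists these blocks, each with its round $r(B)$, its miner, and whether it is an anchor.

The network is described by a strict partial order $\prec$ on the blocks of the schedule. We have $B\prec B'$ if, when everybody follows the protocol, $B$ reaches the miner of $B'$ before $B'$ is found. We assume only that
\begin{equation}\label{eq:net}
r(B')\ge r(B)+2\ \Longrightarrow\ B\prec B'\ \Longrightarrow\ r(B')\ge r(B).
\end{equation}

\begin{definition}[Execution]\label{def:exec}
An \emph{execution} is a set of blocks of the schedule that includes all honest blocks, with a reachability order $<$ such that
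\begin{enumerate}
\item[(E1)] $B<B'$ implies $B\prec B'$, and
\item[(E2)] if $B$ and $B'$ are honest, then $B\prec B'$ implies $B<B'$.
\end{enumerate}
\end{definition}

Condition (E1) says that deviating does not speed up the network. If the adversary has fast internal links, it also has them when it follows the protocol. Condition (E2) says that honest players reach each other without the adversary's help.

The network of \cite{sw} is the case in which $B\prec B'$ means that $B$ was found in an earlier round, or earlier by the same miner. Every strategy allowed there produces an execution. This includes choosing references freely, withholding or discarding blocks, sending them to selected players, and looking at the honest messages of a round before sending. Our results hold for all executions at once, so the adversary may know the whole schedule.

A \emph{view at round $t$} is a set of blocks of the execution that is closed under $\past$, contains only blocks of rounds up to $t$, and contains all honest blocks of rounds up to $t-2$. The DAG held by an honest player in round $t$ is a view. An \emph{outcome at round $t$} is a view that contains all honest blocks of rounds up to $t$. It represents everything announced so far, and we evaluate payoffs on it. The \emph{protocol outcome} $G^0_t$ consists of all blocks of rounds up to $t$, ordered by $\prec$.

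\section{The Block DAG}\label{sec:dag}

Players are asked to behave as in \cite{sw}: they mine all the time, let each new block reference every maximal block they know, and announce it without delay. This produces $G^0_t$.

We select the main chain among the anchors only. The genesis block has \emph{level} $0$. The \emph{parent} of any other anchor $B$ is the anchor of highest level in $\past(B)\setminus\{B\}$, and the level of $B$ is one more than that of its parent. Ties are broken by hash. Levels strictly increase along $<$.

\begin{definition}[Main Chain]
The \emph{main chain} $C_0,\dots,C_m$ of a view $G$ at round $t$ is obtained by following parents from the anchor of highest level in $G$, so that $C_i$ has level $i$. We append a virtual block $C_{m+1}$ of round $t$ that lies above all of $G$.
\end{definition}

The contents of the blocks can be ordered along this chain as in \cite{inclusive}. The order plays no role for the rewards.

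\subsection{Typical Schedules}

An honest anchor of round $r$ is \emph{lone} if no other honest anchor is found in rounds $r-1$, $r$ and $r+1$. Let $\Lone[u,v]$, $\Adv[u,v]$ and $\All[u,v]$ be the numbers of lone anchors, adversarial anchors and blocks in rounds $u,\dots,v$ of the schedule. Put
\[ z=qf\,(1/2-\delta/3),\qquad y=qf\,(1/2-2\delta/3). \]
Given an integer $L$, a schedule is \emph{regular} if, for all $0\le u\le v\le T$ with $v-u\ge L$,
\begin{gather*}
\Lone[u+2,v-2]\ge z(v-u),\\
\Adv[u,v]\le y(v-u),\qquad \All[u,v]\le 2f(v-u).
\end{gather*}

\begin{definition}[Typical Schedule]
A schedule is \emph{typical} if the following hold.
\begin{enumerate}
\item[(T1)] It is regular when all its blocks are regarded as honest.
\item[(T2)] If the adversary is small, the schedule is regular, and for all $L\le t\le T$ at most a $(1-\delta)/2$ fraction of the blocks of rounds up to $t$ is adversarial.
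\item[(T3)] If the adversary is large, then for all $L\le t\le T$ at least one fifth of the blocks of rounds up to $t$ is adversarial.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:typical}
There is an integer $L\ge4$ with $L=O(\kappa+\log T)$ such that, for every $\beta\in[0,f]$, the schedule is typical with probability at least $1-e^{-\kappa}$.
\end{lemma}

We fix this $L$. Enlarging $T$ if necessary, we assume $T\ge L$.

\begin{lemma}[Common Prefix]\label{lem:prefix}
On a regular schedule, the main chains of a view at round $t$ and of a view at round $t'\ge t$ of the same execution share an anchor of round at least $t-2L/\delta$.
\end{lemma}

Both lemmas are proved in the appendix.

\section{Reward Schemes}\label{sec:rewards}

\subsection{Stale Blocks}

For a block $B$ in a view $G$, let
\[ \base(B)=\max\{i: C_i\le B\},\qquad \inc(B)=\min\{i: B\le C_i\}. \]
We use the parameters
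\[ p=\lceil 6fL\rceil+1,\qquad M=\lceil p/z\rceil,\qquad k=\lceil 2f(5L+2M)\rceil . \]
All three are $O(\kappa+\log T)$, and $M\ge L$ because $z\le f/2$.

\begin{definition}[Stale Blocks]
A block $B$ of a view $G$ is \emph{late} if $\inc(B)-\base(B)>p$. It is \emph{stale} if it is late, or if it conflicts with more than $k$ blocks of $G$ that are not late. The set of non-stale blocks is $V_G$. The \emph{conflict set} $X_G(B)$ of $B\in V_G$ consists of the blocks in $V_G$ that conflict with $B$.
\end{definition}

Lateness adapts the rule of \cite{sw}. The second condition ensures that $|X_G(B)|\le k$ in every view, even if the adversary controls the main chain.

\begin{theorem}[Honest Blocks Survive]\label{thm:fresh}
On a regular schedule, no honest block is stale in any view of any execution.
\end{theorem}

The proof is in the appendix.

\subsection{Discussion of Constant Rewards}

Suppose that each non-stale block $B$ receives $b-c|X_G(B)|$, as in \cite{sw}, and that $\beta>\alpha>0$. Let the adversary \emph{secede}: it references only its own blocks and announces them at the end. After sufficiently many rounds, with high probability its chain supplies the main chain and all honest blocks are late. Each adversarial block then earns $b$.

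Had the adversary followed the protocol in the network of \cite{sw}, a constant fraction of its blocks would have shared a round with an honest block and been penalized. So secession yields a gain linear in the number of rounds. The same attack applies to the original scheme of \cite{sw}, whose main theorem therefore does not extend to a majority.

\subsection{Penalizing Deviations}

Making an honest block stale saves the adversary at most $k$ of the penalties caused by the network. To outweigh this, we let every non-stale block add a little to the value of every other one.

\begin{definition}[Rewards]\label{def:rewards}
Let $b>0$, $0<\sigma\le1/3$ and
\begin{equation}\label{eq:c}
0<c\le\frac{b}{k}\,\min\Big\{\frac{\sigma}{20},\ \delta\Big\}.
\end{equation}
The \emph{weight} of $B\in V_G$ is $w_G(B)=b-c|X_G(B)|$. The reward of a block $B$ is
\[
\R_G(B)=\begin{cases} w_G(B)\cdot|V_G|^{\sigma} & \text{if } B\in V_G,\\ 0 & \text{otherwise.}\end{cases}
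\]
\end{definition}

Weights lie between $b-ck>0$ and $b$, so rewards are never negative.

\begin{lemma}\label{lem:stable}
If the main chains of two views share $C_h$, then every block $B$ with $\inc(B)\le h-2p$ is either stale in both views, or non-stale with the same weight in both.
\end{lemma}
\begin{proof}
The two views agree on $\past(C_h)$, and on $\base$, $\inc$ and lateness within it. Suppose that $Y$ is not late and conflicts with a block $B$. Then $\base(Y)<\inc(B)$, since otherwise $B\le Y$. Hence $\inc(Y)<\inc(B)+p$. It follows that $\past(C_h)$ determines the staleness of all blocks with $\inc\le h-p$, and therefore the conflict sets of all blocks with $\inc\le h-2p$.
\qed\end{proof}

Let $K=2p+\lceil4fL/\delta\rceil$. A block $B\in V_G$ is \emph{settled} in $G$ if $\inc(B)\le m-K$.

\begin{corollary}[Settled Rewards Are Kept]\label{cor:final}
Let the schedule be typical, and let the adversary be small or follow the protocol. Let $B$ be one of $n_0$ settled blocks in a view $G$ at round $t$. In every view $G'$ at a round $t'\ge t$, the block $B$ is non-stale and has the same weight, and $\R_{G'}(B)\ge w_G(B)\,n_0^{\sigma}$. Every honest block is settled in all views from $O(L)$ rounds after it was found.
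\end{corollary}

The proof is in the appendix. The owner of $B$ can thus be allowed to withdraw up to $w_G(B)\,n_0^\sigma$ in total.

We now compare an outcome $G$ at round $t$ with $G^0_t$. Let $N$ be the number of blocks in $G^0_t$, of which $N_A$ are adversarial. Define:
\begin{itemize}
\item $s_A$, the number of adversarial blocks of $G^0_t$ that are missing or stale in $G$;
\item $s_H$, the number of honest blocks that are stale in $G$;
\item $x$, the number of pairs of blocks in $V_G$ that conflict in $G$ but not in $G^0_t$;
\item $\Delta_A$, the adversary's total reward in $G^0_t$ minus its total reward in $G$, and $\Delta_H$, the same difference for the honest players.
\end{itemize}
The next lemma is the core of the argument. It uses no consensus property of $G$.

\begin{lemma}[Accounting]\label{lem:account}
Suppose that $G^0_t$ has no stale block, and that $s_H=0$ or $N_A\ge N/5$. Then
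\begin{align}
\Delta_A&\ge N^{\sigma}\Big(cx+\frac b2\,s_A+\frac{\sigma b}{7}\,s_H\Big),\label{eq:A}\\
\Delta_H&\le N^{\sigma}\Big(cx+\frac b2\,s_A+\frac{4b}{3}\,s_H\Big).\label{eq:H}
\end{align}
\end{lemma}

Combining it with Theorem~\ref{thm:fresh} gives the main result.

\begin{theorem}\label{thm:main}
Let the rewards be as in Definition~\ref{def:rewards}, and let $\beta\in[0,f]$ be arbitrary. On every typical schedule, and hence with probability at least $1-e^{-\kappa}$, the following holds for every network satisfying \eqref{eq:net}, every execution, every $t\le T$ and every outcome $G\ne G^0_t$ at round $t$.
\begin{enumerate}
\item The adversary's reward is strictly smaller in $G$ than in $G^0_t$. Moreover, \eqref{eq:A} and \eqref{eq:H} hold.
\item If $\beta\le(1/2-\delta)f$ and $t\ge L$, its share of all rewards is strictly smaller as well.
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:account} and Theorem~\ref{thm:main} are proved in the appendix. The condition $G\ne G^0_t$ excludes only deviations that leave no trace in the DAG, such as holding a block back while nobody else finds one.

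Two choices of $\sigma$ are worth noting. With $\sigma=1/3$, each censored block costs at least $1/21$ of the full block reward $bN^\sigma$. With $\sigma=\eta/\ln(2fT)$ for a small constant $\eta>0$, on typical schedules the multiplier $|V_G|^\sigma$ of a non-stale block stays between $1$ and $e^{\eta}$ for the lifetime of the system. In the second case \eqref{eq:c} still permits $b/c=O(\eta^{-1}k\log T)$. For comparison, the proof of non-negativity in \cite{sw} takes $b/c$ at least quadratic in the staleness parameter.

\subsection{Nash Equilibria}

In \cite{sw} the protocol is a strong equilibrium with respect to minority coalitions. We can admit all coalitions, and this also gives uniqueness.

Consider $g$ players with constant mining powers on a fixed network $\prec$, who know the schedule and are paid according to the outcome at round $T$. Call a strategy profile a \emph{strong equilibrium} if no coalition can increase the sum of its members' rewards. Choose the parameters with $\kappa+g$ in place of $\kappa$.

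\begin{corollary}
With probability at least $1-e^{-\kappa}$ over the schedule, following the protocol is a strong equilibrium, and every strong equilibrium has the outcome $G^0_T$.
\end{corollary}
\begin{proof}
By a union bound, the schedule is typical for all $2^g$ coalitions. The first claim is then Theorem~\ref{thm:main}. Any profile can be regarded as a deviation by the coalition of all players. If its outcome is not $G^0_T$, Theorem~\ref{thm:main} with $\beta=f$ shows that this coalition gains by returning to the protocol.
\qed\end{proof}

We make no claim of uniqueness among ordinary Nash equilibria, where threats like the one described in \cite{sw} may sustain other behaviour.

\subsection{Hurting Other Players}

\begin{corollary}\label{cor:hurt}
On a typical schedule, every outcome satisfies $\Delta_H\le(10/\sigma)\,\Delta_A$. If the adversary is small, then $\Delta_H\le\Delta_A$.
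\end{corollary}
\begin{proof}
Compare \eqref{eq:A} and \eqref{eq:H} term by term, using $28/3\le10$. For a small adversary, $s_H=0$ by Theorem~\ref{thm:fresh}.
\qed\end{proof}

\section{Limits of Reward Schemes}\label{sec:limits}

In this section a reward scheme is any function that assigns non-negative rewards to the blocks of a DAG. It sees the references and the hashes, but has no clock and does not know who mined a block. We consider two players. If either of them secedes while the other follows the protocol, the outcome is the same pair of separate chains.

\subsection{The Share of a Majority}

\begin{proposition}\label{prop:share}
For every scheme and every schedule, secession fails to reduce the seceding player's share for at least one of the two players, provided the shares are defined.
\end{proposition}
\begin{proof}
Both deviations lead from the same protocol outcome to the same DAG. In each of these two DAGs the shares sum to one.
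\qed\end{proof}

So the second part of Theorem~\ref{thm:main} cannot hold for both a coalition and its complement, and its threshold cannot be raised to one half. For the same reason, the first part is impossible for schemes whose total payout is fixed.

\subsection{Rewards Have to Grow}

Let $\varphi(n)$ be the expected average reward per block in a chain of $n$ blocks with random hashes. Assume that it is positive and finite. Consider $3m$ blocks, of which a uniformly random set of $2m$ belongs to the adversary. For $0<\theta\le1$, consider two conditions.
\begin{enumerate}
\item[(F)] In two separate chains of $2m$ and $m$ blocks, the longer chain receives in expectation at least $(1-\theta/4)\cdot2m\,\varphi(2m)$.
\item[(P)] In a network without delay, secession reduces the adversary's expected reward by at least $\theta\,\varphi(3m)$ for each of the $m$ ignored blocks.
\end{enumerate}
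Condition (F) is a weak form of finality: a minority that reveals a private chain cannot take away much of what the others have earned. Condition (P) says that a majority is punished.

\begin{theorem}\label{thm:growth}
Conditions (F) and (P) imply $\varphi(3m)\ge(1+\theta/4)\,\varphi(2m)$. If they hold for all $2^{J-1}\le m\le3^{J-1}$, then
\[ \frac{\varphi(3^J)}{\varphi(2^J)}\ge\Big(\frac{3^J}{2^J}\Big)^{\theta/3}. \]
\end{theorem}
\begin{proof}
Without delay the protocol builds a chain. Ownership is independent of the hashes, so the adversary expects $2m\,\varphi(3m)$. By (P) and (F),
\[ 2m\,\varphi(3m)-\theta m\,\varphi(3m)\ \ge\ (1-\theta/4)\cdot2m\,\varphi(2m). \]
The first claim follows from $(1-\theta/4)/(1-\theta/2)\ge1+\theta/4$. Apply it with $m=2^{J-1-j}3^j$ for $j=0,\dots,J-1$, and use $1+\theta/4\ge(3/2)^{\theta/3}$.
\qed\end{proof}

Our scheme has $\varphi(n)=bn^\sigma$, and by \eqref{eq:A} it charges at least a $\sigma/7$ fraction of $\varphi(N)$ per censored block. Its exponent is therefore within a constant factor of what such a charge requires.

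\section{Related Work}\label{sec:related}

The round model and the counting of isolated honest blocks in our consensus proofs go back to Garay, Kiayias and Leonardos \cite{backbone}.

\subsection{Penalizing Forks}

The protocol, the conflict sets, the weights $b-c|X|$ and the idea of stale blocks are from Sliwinski and Wattenhofer \cite{sw}. So is the argument that equal losses reduce the share of a minority.

Colordag \cite{colordag} makes the protocol a best response with high probability for miners below one half who maximize their share, even if they know the schedule. We adopt this way of stating the guarantee. Our anchors play the role of one of its colors, which make honest forks rare. Colordag allows mining powers to vary and treats delays more generally than we do, but gives no guarantee for a majority. Our cap on the size of conflict sets is modelled on the $k$-clusters of PHANTOM \cite{phantom}.

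\subsection{Other Equilibria Below One Half}

Fruitchains \cite{fruit} and proportional reward splitting \cite{prs} are approximate equilibria for minority coalitions. Mueller-Frank, Pan and Tamuz \cite{inertial} construct an exact equilibrium of the Bitcoin mining game without delays, in which payoffs are long-run shares and all miners are below one half. They also show that a miner above one half gets everything in every equilibrium of that game.

\subsection{Majority Coalitions}

Kiayias and Stouka \cite{evp} show that, at fixed difficulty, Bitcoin and Fruitchains are approximate equilibria for utilities based on absolute rewards, against coalitions of all but one player. Badertscher et al.\ \cite{rpd} study Bitcoin with such utilities in the framework of rational protocol design. The results of \cite{evp} bound the gain from a deviation by a positive slack, whereas Theorem~\ref{thm:main} gives an explicit loss. Gans and Halaburda \cite{gans} show that the net cost of a majority attack can even be negative.

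Budish, Lewis-Pye and Roughgarden \cite{limits} prove that, when honest players may be inactive, a majority cannot be punished without harming honest players too. Our scheme does harm them, within the bound of Corollary~\ref{cor:hurt}. Proposition~\ref{prop:share} uses the same symmetry as their proof.

\subsection{Rewards That Depend on Participation}

Scaling everybody's reward by the level of participation, so that censorship hurts the censor, is an idea from proof of stake. It appears in Buterin's work on discouragement attacks \cite{buterin}, and the ratio in Corollary~\ref{cor:hurt} is what he calls a griefing factor. There, participation is measured against a known set of validators. Proof of work has no such set, and a majority mining alone builds a DAG that looks like full participation. We use the number of non-stale blocks since genesis instead.

\section{Conclusions}

At fixed difficulty and with constant mining powers, a reward scheme does not need an honest majority to make deviations costly. Letting rewards grow slowly with the number of non-stale blocks extends the guarantee of \cite{sw} on the amount of rewards to all coalitions, and preserves the guarantee on the share for coalitions bounded away from one half.

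The scheme does not prevent a majority from attacking if outside gains exceed the loss in \eqref{eq:A}. It also relies on a large adversary having mined a constant fraction of all blocks, so it does not cover a majority rented for a short time. Handling such attackers, and varying difficulty, remains open.

\begin{thebibliography}{99}

\bibitem{colordag} Abraham, I., Dolev, D., Eyal, I., Halpern, J.Y.: Colordag: An incentive-compatible blockchain. In: DISC (2023). arXiv:2308.11379

\bibitem{prs} Aumayr, L., Avarikioti, Z., Karakostas, D., Kreder, K., Shastry, S.: Optimal reward allocation via proportional splitting. In: AFT (2026). arXiv:2503.10185

\bibitem{rpd} Badertscher, C., Garay, J., Maurer, U., Tschudi, D., Zikas, V.: But why does it work? A rational protocol design treatment of Bitcoin. In: EUROCRYPT (2018)

\bibitem{limits} Budish, E., Lewis-Pye, A., Roughgarden, T.: The economic limits of permissionless consensus. arXiv:2405.09173 (2024)

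\bibitem{buterin} Buterin, V.: Discouragement attacks. Ethereum Foundation (2018)

\bibitem{eyal} Eyal, I., Sirer, E.G.: Majority is not enough: Bitcoin mining is vulnerable. In: Financial Cryptography (2014)

\bibitem{gans} Gans, J.S., Halaburda, H.: ``Zero cost'' majority attacks on permissionless blockchains. arXiv:2308.06568 (2023)

\bibitem{backbone} Garay, J., Kiayias, A., Leonardos, N.: The Bitcoin backbone protocol: Analysis and applications. In: EUROCRYPT (2015)

\bibitem{evp} Kiayias, A., Stouka, A.P.: Coalition-safe equilibria with virtual payoffs. arXiv:2001.00047 (2020)

\bibitem{inclusive} Lewenberg, Y., Sompolinsky, Y., Zohar, A.: Inclusive block chain protocols. In: Financial Cryptography (2015)

\bibitem{inertial} Mueller-Frank, M., Pan, M., Tamuz, O.: Decentralized equilibrium for Bitcoin mining. arXiv:2604.06092 (2026)

\bibitem{nakamoto} Nakamoto, S.: Bitcoin: A peer-to-peer electronic cash system (2008)

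\bibitem{fruit} Pass, R., Shi, E.: FruitChains: A fair blockchain. In: PODC (2017)

\bibitem{sw} Sliwinski, J., Wattenhofer, R.: Better incentives for proof-of-work. In: SSS. LNCS, vol.~13751, pp.~314--328 (2022). arXiv:2206.10050

\bibitem{phantom} Sompolinsky, Y., Wyborski, S., Zohar, A.: PHANTOM GHOSTDAG: A scalable generalization of Nakamoto consensus. In: AFT (2021)

\end{thebibliography}

\section*{Appendix}

\appendix

\section{Proofs}

\paragraph{\bf Proof of Lemma \ref{lem:typical}.}
Let the adversary be small, and fix $u,v$ with $v-u\ge L$. Since $3q\alpha\le\delta$, a round $r$ with $2\le r\le T-2$ contains a lone anchor with probability
\[ q\alpha\,e^{-3q\alpha}\ \ge\ qf\,(1/2+\delta)(1-\delta)\ \ge\ qf/2 . \]
These events are independent for rounds in the same residue class modulo $3$. As $z$ is below $qf/2$ by a constant factor, a Chernoff bound for each class shows that, for $L$ above a constant, $\Lone[u+2,v-2]<z(v-u)$ has probability $e^{-\Omega(L)}$.

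The variables $\Adv[u,v]$ and $\All[u,v]$ are Poisson, with means at most $qf(1/2-\delta)(v-u+1)$ and $f(v-u+1)$. The required bounds exceed these by a constant factor, so they also fail with probability $e^{-\Omega(L)}$. The same argument with $\alpha=f$ and $\beta=0$ covers (T1).

The adversary's fraction of the mining power is at most $1/2-\delta<(1-\delta)/2$ if it is small, and more than $1/4>1/5$ if it is large. By Chernoff bounds on the numbers of honest and adversarial blocks, the condition on fractions in (T2) or (T3) fails for a given $t\ge L$ with probability $e^{-\Omega(L)}$.

All these estimates are uniform in $\beta$. The total failure probability is $O(T^2)\,e^{-\Omega(L)}$, which is at most $e^{-\kappa}$ for a suitable $L=O(\kappa+\log T)$.
\qed

\paragraph{\bf Checkpoints.}
The next three proofs share some notation. Let the schedule be regular. For $0\le u\le v\le T$ we have
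\begin{equation}\label{eq:count}
\All[u,v]\le2f\max\{v-u,\,L\},
\end{equation}
since a shorter interval can be extended to one with $v-u=L$.

Fix a view $G$ at round $t$, and let $r_i$ be the round of $C_i$. By (E1) and \eqref{eq:net}, $0=r_0\le r_1\le\dots\le r_{m+1}=t$. An index $i$ is a \emph{checkpoint} if $C_i$ is honest or $i=m+1$. In particular, $0$ is a checkpoint.

\begin{lemma}\label{lem:check}
Let $i<j$ be checkpoints. If $r_j-r_i\ge L$, then $j-i>z(r_j-r_i)$, and there is a checkpoint strictly between $i$ and $j$.
\end{lemma}
\begin{proof}
Consider the lone anchors of rounds $r_i+2,\dots,r_j-2$. Their rounds differ by at least two. By \eqref{eq:net} and (E2) they form a chain that lies above $C_i$. If $j\le m$ it lies below $C_j$ for the same reason, and if $j=m+1$ it lies in $G$ by the definition of a view. So these anchors have distinct levels in $\{i+1,\dots,j-1\}$, and $j-i-1\ge z(r_j-r_i)$.

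If there were no checkpoint between $i$ and $j$, then $C_{i+1},\dots,C_{j-1}$ would be adversarial anchors of rounds $r_i,\dots,r_j$. This would give $j-i-1\le y(r_j-r_i)$, contradicting $y<z$.
\qed\end{proof}

For an integer $u\le t$, let $\lo(u)$ be the last checkpoint of round at most $u$, or $0$ if $u<0$. For an integer $u\ge0$, let $\hi(u)$ be the first checkpoint of round at least $u$, or $m+1$ if $u>t$. By Lemma~\ref{lem:check}, consecutive checkpoints are less than $L$ rounds apart, so
\begin{equation}\label{eq:lohi}
r_{\lo(u)}>u-L,\qquad r_{\hi(u)}<u+L .
\end{equation}
By \eqref{eq:net} and (E2), every honest block $B\in G$ of round $r$ satisfies
\begin{equation}\label{eq:sandwich}
\base(B)\ge\lo(r-2),\qquad\inc(B)\le\hi(r+2).
\end{equation}

\paragraph{\bf Proof of Lemma \ref{lem:prefix}.}
Let the two views be $G$ and $G'$, with main chains $(C_i)$ and $(C'_i)$. Let $C$ be the highest honest anchor on both chains, and let $u$ be its round. We may assume $t-u\ge L$. Let $j=\hi(t)$, computed in $G'$, and let $v$ be the round of $C'_j$. Then $t\le v<t+L$.

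Let $H$ be a lone anchor of rounds $u+2,\dots,t-2$, and let $h$ be its level. It lies above $C$, in $G$, and below $C'_j$. So both main chains have a non-virtual anchor at level $h$, and $h<j$. Both $C_h$ and $C'_h$ lie above $C$ and were found in rounds $u,\dots,v$.

Since $H$ is lone, it is comparable with every other honest anchor, and is therefore the only honest anchor of level $h$. If $C_h$ and $C'_h$ were both honest, they would both equal $H$, contrary to the choice of $C$. So one of them is adversarial. Distinct lone anchors have distinct levels, and hence
\[ z(t-u)\le\Lone[u+2,t-2]\le\Adv[u,v]\le y(t-u+L). \]
This gives $t-u\le yL/(z-y)\le2L/\delta$.
\qed

\paragraph{\bf Proof of Theorem \ref{thm:fresh}.}
Let $B$ be an honest block of round $r$ in a view $G$. Put $i=\lo(r-2)$ and $j=\hi(r+2)$. By \eqref{eq:lohi}, $r_j-r_i<2L+4\le3L$. The anchors $C_{i+1},\dots,C_{j-1}$ were found in rounds $r_i,\dots,r_j$, so \eqref{eq:count} gives $j-i\le6fL+1\le p$. By \eqref{eq:sandwich}, $B$ is not late.

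Let $Y$ be a block that is not late and conflicts with $B$. Then $\base(Y)<\inc(B)\le j$, since otherwise $B\le Y$. Likewise $\inc(Y)>\base(B)\ge i$. As $Y$ is not late,
\[ \base(Y)>i-p,\qquad\inc(Y)<j+p . \]
Put $i'=\lo(r_i-M)$ and $j'=\hi(r_j+M)$. Either $i'=0$, or $r_i-r_{i'}\ge M$ and Lemma~\ref{lem:check} gives $i-i'>zM\ge p$. In both cases $C_{i'}\le Y$. Similarly, either $j'=m+1$ or $j'-j>p$, and in both cases $Y\le C_{j'}$.

So $Y$ was found in rounds $r_{i'},\dots,r_{j'}$. By \eqref{eq:lohi}, $r_{j'}-r_{i'}<5L+2M$, and by \eqref{eq:count} there are at most $k$ such blocks $Y$. Thus $B$ is not stale.
\qed

\paragraph{\bf Proof of Corollary \ref{cor:final}.}
If the adversary follows the protocol, regard all blocks as honest. In either case the schedule is regular, by (T1) or (T2).

By Lemma~\ref{lem:prefix}, the main chains of $G$ and $G'$ share an anchor $C_h$ of round at least $t-2L/\delta$. By \eqref{eq:count}, $m-h\le4fL/\delta$. So every block that is settled in $G$ has $\inc\le h-2p$. By Lemma~\ref{lem:stable}, all $n_0$ of them are non-stale in $G'$ and have the same weights there. In particular $|V_{G'}|\ge n_0$, which gives the bound on $\R_{G'}(B)$.

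Now let $B$ be an honest block of round $r$, and consider a view at a round $t\ge r+2+L+\max\{L,K/z\}$. It contains $B$, which is non-stale by Theorem~\ref{thm:fresh}. For $j=\hi(r+2)$, \eqref{eq:lohi} gives $t-r_j\ge\max\{L,K/z\}$. By Lemma~\ref{lem:check}, $m+1-j>K$. By \eqref{eq:sandwich}, $\inc(B)\le j\le m-K$.
\qed

\paragraph{\bf Proof of Lemma \ref{lem:account}.}
We may assume $N>0$. Let $n=|V_G|$ and $s=s_A+s_H=N-n$. Call the $s$ blocks of $G^0_t$ outside $V_G$ \emph{lost}. Let $U_A$ and $U_H$ be the total weights of the adversarial and of the honest blocks in $V_G$, and let $U^0_A$ and $U^0_H$ be the corresponding totals in $G^0_t$. With $\lambda=1-(n/N)^\sigma$,
\begin{equation}\label{eq:split}
\frac{\Delta_A}{N^\sigma}=(U^0_A-U_A)+\lambda U_A,\qquad
\frac{\Delta_H}{N^\sigma}=(U^0_H-U_H)+\lambda U_H .
\end{equation}

\emph{The weights.} Since $G^0_t$ has no stale block, each block has at most $k$ conflicts in $G^0_t$. By (E1), two blocks of $V_G$ that conflict in $G^0_t$ still conflict in $G$. So the weights change in exactly three ways.
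\begin{itemize}
\item Each lost block forfeits its weight, which lies between $b-ck$ and $b$.
\item Each lost block relieves at most $k$ blocks of $V_G$ of a penalty $c$.
\item Each of the $x$ new conflicts costs both of its blocks $c$. By (E2), at least one of the two is adversarial.
\end{itemize}
Therefore
\begin{equation}\label{eq:weights}
U^0_A-U_A\ge(b-ck)\,s_A-ck\,s+cx,\qquad U^0_H-U_H\le b\,s_H+cx .
\end{equation}

\emph{The adversary.} By Bernoulli's inequality, $(1-s/N)^\sigma\le1-\sigma s/N$, so $\lambda\ge\sigma s_H/N$. Also $U_A\ge(N_A-s_A)(b-ck)$. Using $s_H\le N$, we get
\[ \lambda U_A\ \ge\ \sigma\,\frac{N_A}{N}\,(b-ck)\,s_H-\sigma b\,s_A . \]
Together with \eqref{eq:split} and \eqref{eq:weights}, this gives
\[ \frac{\Delta_A}{N^\sigma}\ \ge\ cx+(b-2ck-\sigma b)\,s_A+\Big(\sigma\,\frac{N_A}{N}\,(b-ck)-ck\Big)s_H . \]
By \eqref{eq:c}, $ck\le\sigma b/20\le b/60$. The coefficient of $s_A$ is thus at least $b(1-\frac1{30}-\frac13)\ge b/2$. If $s_H>0$, then $N_A\ge N/5$, and the coefficient of $s_H$ is at least $\sigma b\,(\frac{59}{300}-\frac1{20})\ge\sigma b/7$. This proves \eqref{eq:A}.

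\emph{The honest players.} If $n>0$, then $\lambda\le\sigma\ln(N/n)\le\sigma s/n$ and $U_H\le bn$, so $\lambda U_H\le\sigma bs$. If $n=0$ this holds because $U_H=0$. By \eqref{eq:split} and \eqref{eq:weights},
\[ \frac{\Delta_H}{N^\sigma}\ \le\ cx+\sigma b\,s_A+(1+\sigma)\,b\,s_H , \]
and \eqref{eq:H} follows from $\sigma\le1/3$.
\qed

\paragraph{\bf Proof of Theorem \ref{thm:main}.}
The probability bound is Lemma~\ref{lem:typical}. Fix a typical schedule. When all blocks are regarded as honest, $G^0_t$ is a view of the execution ordered by $\prec$. By (T1) and Theorem~\ref{thm:fresh}, it has no stale block. We check the other hypothesis of Lemma~\ref{lem:account} in three cases.
\begin{itemize}
\item If the adversary is small, then $s_H=0$ by (T2) and Theorem~\ref{thm:fresh}.
\item If it is large and $t\ge L$, then $N_A\ge N/5$ by (T3).
\item If it is large and $t<L$, then $N\le2fL$ by (T1). Every block of $G$ has $\inc-\base\le m+1\le N+1\le p$ and at most $N\le k$ conflicts. So $s_H=0$.
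\end{itemize}
Hence \eqref{eq:A} and \eqref{eq:H} hold.

Suppose that $s_A=s_H=0$. Then $V_G$ contains all blocks of $G^0_t$. Since $G\ne G^0_t$, by (E1) there are blocks $B\prec B'$ for which $B<B'$ fails. By (E1), $B'<B$ fails too, so $x\ge1$. Thus at least one of $x$, $s_A$ and $s_H$ is positive, and $\Delta_A>0$ by \eqref{eq:A}. This proves the first part.

For the second part, let the adversary be small and $t\ge L$. Then $s_H=0$, so \eqref{eq:A} and \eqref{eq:H} give $\Delta_H\le\Delta_A$. Let $R_A$ and $R_H$ be the total rewards of the adversary and of the honest players in $G^0_t$. Regularity implies $N>0$. By (T2) and $ck\le\delta b$,
\[ R_A\ \le\ \frac{1-\delta}{2}\,bN^{1+\sigma}\ <\ \frac{1+\delta}{2}\,(1-\delta)\,bN^{1+\sigma}\ \le\ R_H . \]
It follows that $\Delta_HR_A\le\Delta_AR_A<\Delta_AR_H$. The total reward in $G$ is positive, because there are honest blocks and none of them is stale. So the last inequality is equivalent to
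\[ \frac{R_A-\Delta_A}{R_A+R_H-\Delta_A-\Delta_H}\ <\ \frac{R_A}{R_A+R_H}, \]
which is the claim.
\qed

\end{document}
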